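# Public Mirror Maps for Arbitrary Convex Losses: Dimension-Free Private Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private (DP) stochastic convex optimization with $n$ private records and $m\le n$ public records from the same distribution. Amid et al. proposed using the public loss as a mirror map and proved a gain for linear regression. Later work showed that public data gives no such gain on worst-case convex problems. We prove a guarantee that adapts to each individual convex problem.

Our algorithm accepts any convex Lipschitz loss on a compact convex set, provided $m\gtrsim\log^2 n$, and releases $O(\log n)$ noisy averages. Its excess population risk is controlled by two Gaussian widths of the unknown set of near-optimal models. One accounts for sampling error. The other accounts for privacy, and involves only noise that is weak in every direction and has the total variance of a public sample mean. The bound needs no smoothness or eigengap and has no explicit dependence on the dimension, even in its logarithmic factors.

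We also prove two lower bounds for $\delta\le\varepsilon/(2n)$. When $m\ge\varepsilon n$ and gradients are restricted only in norm, the guarantee is minimax optimal up to logarithms on every convex set. For smaller $m$, its dependence on $m$ is optimal up to logarithms on problems with few flat directions, in sufficiently high dimension.

## 1 Introduction

Private convex optimization in $p$ dimensions has a worst-case privacy cost of order $\sqrt p/(\varepsilon n)$ [BST14, BFTT19]. A long line of work tries to avoid this cost by learning the geometry of the problem from a small public sample. Amid et al. [AGM+22] gave a particularly direct method, PDA-DPMD, which runs mirror descent on noisy private gradients with the public empirical loss as the mirror map. The method is defined for general losses, but their risk theorem concerns linear regression, where the geometry is a single matrix.

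Worst-case analysis cannot explain the method's success. On the Euclidean ball, nothing substantially improves on the better of two naive strategies: discarding the private data, or treating all data as private [UMB+24, LLHR24]. The question that remains is about individual problems. *What does a public mirror map achieve on a given convex loss, and can one algorithm achieve it without being told the geometry?* We answer this with a general upper bound and two lower bounds.

**Mirror Maps without Uniform Approximation:** The analysis in [AGM+22] shows that the public and population Hessians are comparable. Analyses of the same idea in distributed optimization likewise compare Hessians or Bregman divergences uniformly, for smooth losses [SSZ14, HXB+20]. For general convex losses such comparisons fail, as uniform convergence does [Fel16]. For example, let $\ell(\theta;d)=\|\Pi_d\theta\|$, where $\Pi_d$ keeps a random half of the coordinates. If $p\gg2^m$, the public loss vanishes on a subspace where the population loss is steep.

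We prove a weaker comparison that suffices. For any *fixed* convex function added to both, the public model of the loss has an expected minimum almost as large as that of the population model.

**Gradient Geometry vs. Curvature:** Another family of methods uses public data to estimate a subspace, a scaling or a center for the gradients [ZWB21, YZCL21, KRRT21, ADF+21, NMT+23]. Recent work on private preconditioning continues to rely on second-moment matrices [CBZ26, KKR26]. Our bound uses the geometry of the gradients and the shape of the loss together.

**Other Related Work:** Without public data, [TTZ14] gives bounds through the Gaussian width of a known constraint set, and [ALD21] adapts to isotropic growth at a cost polynomial in $p$. Ganesh et al. [GHN+23] construct a specific task on which public and private data together beat either alone. For VC classes, [ABM19] shows that about the square root of the non-private sample size suffices as public data. Corollary 5.2 is an analogue for convex optimization.

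### 1.1 Problem Formulation

Let $\mathcal C\subset\mathbb R^p$ be compact and convex, with diameter $D>0$. For every record $d$, the loss $\ell(\cdot;d)$ is convex and $L$-Lipschitz on $\mathbb R^p$ in the Euclidean norm. We receive $m$ public and $n$ private records, all i.i.d. from an unknown distribution $\tau$. Throughout, $1\le m\le n$, $n\ge2$, $0<\varepsilon<1$ and $0<\delta\le1/2$.

Let $\theta^*$ minimize $\mathcal L(\theta)=\mathbb E_{d\sim\tau}\ell(\theta;d)$ on $\mathcal C$, and put
$$\mathcal E(\theta)=\mathcal L(\theta)-\mathcal L(\theta^*),\qquad K_\alpha=\{\theta\in\mathcal C:\mathcal E(\theta)\le\alpha\},\qquad N=\min\Big\{m,\ \frac{\varepsilon n}{\sqrt{\ln(2/\delta)}}\Big\}.$$

Let $\mathcal G$ be any subset of the ball of radius $L$ that contains $\partial\ell(\theta;d)$ for all $\theta\in\mathcal C$, for almost every $d$. Let $\mathcal S=\operatorname{conv}\{gg^\top:g\in\mathcal G\}$. For $\Sigma\succeq0$, write
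$$G_\Sigma(K)=\mathbb E_{\xi\sim\mathcal N(0,\Sigma)}\max_{\theta\in K}\langle\xi,\theta\rangle .$$
The two widths are
$$w_{\sf priv}(K)=\sup\big\{G_\Sigma(K):\ \Sigma\preceq(L/N)^2I,\ \ \Sigma\preceq S/m\text{ for some }S\in\mathcal S\big\},$$
$$w_{\sf stat}(K)=\sup\big\{G_\Sigma(K):\ \Sigma\preceq S/n\text{ for some }S\in\mathcal S\big\}.$$
The algorithm knows $\ell$, $\mathcal C$ and $L$. It is not given $\mathcal G$, $\alpha$ or $K_\alpha$.

### 1.2 Our Contributions

**A Guarantee for Every Convex Loss:** Suppose $m\gtrsim\log^2n$. Our $(\varepsilon,\delta)$-DP algorithm has expected excess risk at most $4\alpha$ for every $\alpha\ge LD/n^2$ such that
$$\alpha\ \gtrsim\ \log^5 n\cdot\big(w_{\sf priv}(K_\alpha)+w_{\sf stat}(K_\alpha)\big).$$
This is Theorem 4.1. In $w_{\sf priv}$, the private data limits the noise in each direction, while the public data limits its total variance.

**Consequences:** Under quadratic growth, the privacy term involves only the $\lceil N^2/m\rceil$ smallest curvatures. For $m\ge\varepsilon n$, this sharpens the regression bound of [AGM+22], up to logarithms, and extends it to nonsmooth losses.

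As a second example, suppose the loss rises with slope $\widetilde\Omega(L/\sqrt m)$ away from an unknown $j$-dimensional affine subspace. Then the risk is $\widetilde O(LD(\sqrt j/N+1/\sqrt n))$. About $\sqrt{jn}$ public records therefore give the non-private rate in any dimension, provided $\varepsilon^2n\gtrsim j\log(1/\delta)$.

**Lower Bounds:** Let $\delta\le\varepsilon/(2n)$. For $m\ge\varepsilon n$ and unrestricted gradient directions, our bound is minimax optimal up to logarithms on every convex set (Theorem 6.1). In the second example, with $j\le m$, the term $\sqrt j/m$ is unavoidable in high dimension for any number of private records (Theorem 6.2).

**Scope:** We claim no optimality for restricted gradient sets. When $m\ll\varepsilon n$ and $p$ is small, dimension-dependent bounds can be better than ours. Our algorithm also differs from PDA-DPMD in that each private record's subgradient is selected using public batches. In a federated setting, clients would need access to those batches.

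### 1.3 Organization

Section 2 collects tools and Section 3 gives the algorithm. Section 4 proves the main theorem, Section 5 derives its consequences, and Section 6 proves the lower bounds.

## 2 Background

The letters $c,C$ denote positive absolute constants. The notations $\widetilde O$ and $\widetilde\Omega$ hide only powers of $\log n$.

**Differential Privacy:** An algorithm is $(\varepsilon,\delta)$-DP if, for every public sample, replacing one private record changes the probability $q$ of any output event to at most $e^\varepsilon q+\delta$. If a statistic has Euclidean sensitivity $\Delta$, adding $\mathcal N(0,\sigma^2I)$ with $\sigma>\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$ is $(\varepsilon,\delta)$-DP [DR14].

**Anchored Bregman Divergences:** A *rule* is a measurable map $g$ such that, for each record $d$, we have $g(d)\in\partial\ell(\theta_d;d)$ at some *anchor* $\theta_d\in\mathcal C$. Define
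$$b_g(\theta;d)=\ell(\theta;d)-\ell(\theta_d;d)-\langle g(d),\theta-\theta_d\rangle .$$
This function is convex, takes values in $[0,2LD]$ on $\mathcal C$, and does not depend on which valid anchor is used. With $\mu_g=\mathbb E\,g(d)$ and $B_g=\mathbb E\,b_g(\cdot;d)$,
$$\mathcal E(\theta)=\langle\mu_g,\theta-\theta^*\rangle+B_g(\theta)-B_g(\theta^*).\tag{1}$$
For $\theta\in\mathcal C$, every element of $\partial\mathcal L(\theta)$ equals $\mu_g$ for a rule with all anchors at $\theta$ [Ber73].

**Certificates:** Consider minimizing $\langle v,\theta\rangle+a\sum_i\ell(\theta;d_i)$ over $\mathcal C$, where $a>0$. Let $\hat\theta$ be the minimizer of least norm. By first-order optimality, there are $g_i\in\partial\ell(\hat\theta;d_i)$ with
$$\Big\langle v+a\sum_ig_i,\ \theta-\hat\theta\Big\rangle\ge0\quad\text{for all }\theta\in\mathcal C.$$
These tuples form a compact convex set. Its element of least norm is the *certificate* of the program. Permuting the records permutes the certificate.

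**Gaussian Width:** The quantity $G_\Sigma(K)$ is translation invariant and monotone in both $K$ and $\Sigma$. It satisfies $G_{a\Sigma}=\sqrt a\,G_\Sigma$ and $G_\Sigma(K)\le\operatorname{diam}(K)\sqrt{\operatorname{tr}\Sigma}$. Write $G=G_I$, and for real $k>0$ let
$$W_k(K)=\sup\{G_\Sigma(K):\Sigma\preceq I,\ \operatorname{tr}\Sigma\le k\}.$$
Then
$$w_{\sf priv}(K)\le\frac LN\,W_{N^2/m}(K),\qquad w_{\sf stat}(K)\le\frac{L\operatorname{diam}(K)}{\sqrt n}.\tag{2}$$
The first relation is an equality when $\mathcal G$ is the whole ball.

**Matrix Concentration:** For symmetric $q\times q$ matrices $Y_i$ and independent uniform signs $s_i$, [Tro12, Theorem 4.1] gives
$$\Pr\Big[\lambda_{\max}\Big(\sum_is_iY_i\Big)\ge u\Big]\le q\exp\Big(-\frac{u^2}{2\|\sum_iY_i^2\|}\Big).\tag{3}$$

## 3 Algorithm Description

Set $T=\lceil4\log_2n\rceil+1$ and assume $m\ge6T^2$. Define
$$m_1=\Big\lfloor\frac m{6T^2}\Big\rfloor,\quad m_0=Tm_1,\quad n_0=m_0\Big\lfloor\frac n{2Tm_0}\Big\rfloor,\quad\sigma=\frac{3L\sqrt{\ln(2/\delta)}}{\varepsilon n_0},\quad\rho=64T\Big(\frac{Lm}N\Big)^2.$$
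Then $m_1\ge m/(12T^2)$, $n_0\ge n/(4T)$, $\sigma\le12TL/N$ and $\rho\ge64TL^2$. Every batch below consists of previously unused records.

> **Subroutine $\textsf{Mean}(g)$**
>
> 1. On a public batch of size $m_0$, form $M=\sum_dg(d)g(d)^\top$ and $P=M(M+\rho I)^{-1}$.
> 2. Let $\mu_{\sf pub}$ be the average of $g$ on a second public batch of size $m_0$.
> 3. Let $\mu_{\sf priv}$ be the average of $g$ on a private batch of size $n_0$.
> 4. Return $\tilde\mu=(I-P)\mu_{\sf pub}+P(\mu_{\sf priv}+\xi)$, where $\xi\sim\mathcal N(0,\sigma^2I)$.

Given a rule $g$, an estimate $\tilde\mu$ and records $d_1,\dots,d_{m_0}$, the *mirror objective* is
$$\langle\tilde\mu,\theta\rangle+\frac2{m_0}\sum_{i=1}^{m_0}b_g(\theta;d_i).\tag{4}$$
If all anchors coincide, minimizing (4) is a mirror descent step of size $1/2$ whose mirror map is the batch loss, as in PDA-DPMD.

> **Algorithm 1: Anchored Public Mirror Descent**
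>
> Fix $\theta_0\in\mathcal C$. Let $g_1(d)$ be the least-norm subgradient of $\ell(\cdot;d)$ at $\theta_0$.
>
> *Phase 1: improve the anchors.* For $t=1,\dots,T$:
>
> 1. Compute $\tilde\mu=\textsf{Mean}(g_t)$ and take public records $d_1,\dots,d_{m_0-1}$.
> 2. Define the rule $g_{t+1}$ as follows. On input $d$, set $d_{m_0}=d$, minimize (4) over $\mathcal C$ with $g=g_t$, and return the last entry of the certificate.
>
> *Phase 2: extract a model.* Put $g=g_{T+1}$, $\lambda_t=2^{t-1}L/(Dn^2)$ and $R_1(\theta)=\frac{\lambda_1}2\|\theta-\theta_0\|^2$. For $t=1,\dots,T$:
>
> 3. Compute $\tilde\mu=\textsf{Mean}(g)$ and take public records $d_1,\dots,d_{m_0}$.
> 4. Let $\theta_t$ minimize $R_t$ plus the objective (4) over $\mathcal C$.
> 5. Set $R_{t+1}(\theta)=R_t(\theta)+\frac{\lambda_t}2\|\theta-\theta_t\|^2$.
>
> Return $\theta_T$.

The algorithm uses at most $6Tm_0\le m$ public and $2Tn_0\le n$ private records. It solves $O(nT)$ convex programs, which we treat as solved exactly.

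Several ingredients have precedents. Per-record linear minorants appear in incremental optimization [Mai15]. Inserting a new record into a sample to preserve exchangeability is the device of conformal prediction [VGS05]. Phase 2 is recursive regularization [All18, FSS+19], which is related to private localization [FKT20].

**Theorem 3.1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP.*

*Proof.* Each rule is determined by the public data and the earlier noisy averages, and satisfies $\|g(d)\|\le L$ for every record. A private record enters at most one average, whose sensitivity is $2L/n_0$. That average is released by the Gaussian mechanism, and the later steps depend on the record only through this release. ∎

## 4 Excess Population Risk for Arbitrary Convex Losses

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds in the setting of Section 1.1 when $m\ge6T^2$. If*
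$$\alpha\ge\frac{LD}{n^2}\qquad\text{and}\qquad\alpha\ge CT^5\big(w_{\sf priv}(K_\alpha)+w_{\sf stat}(K_\alpha)\big),\tag{5}$$
*then Algorithm 1 satisfies $\mathbb E\,\mathcal E(\theta_T)\le4\alpha$. The expectation is over both samples and the noise.*

To read the bound, note that $w_{\sf priv}(K)$ is at most both $L\operatorname{diam}(K)/\sqrt m$ and $LG(K)/N$. The first is the rate for public data alone. The second is the usual Gaussian width rate, with $N$ as the effective sample size. The width can be far below both. If $K$ lies within distance $r$ of a set $K'$, then
$$w_{\sf priv}(K)\le\frac{L\,G(K')}N+\frac{Lr}{\sqrt m}.$$
Thus privacy is charged only for the coarse shape of the near-optimal set.

For the proof, fix $\alpha$ satisfying (5) and set $\eta=1/(10T)$. We use $T\ge5$ and $e^{-4T}\le n^{-20}/32$ without further comment. We measure the harm done by an error $v$ in a linear term by
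$$\Theta(v)=\max_{\theta\in\mathcal C}\big\{\langle v,\theta-\theta^*\rangle-\mathcal E(\theta)\big\}.$$
This function is convex, and $0\le\Theta(v)\le D\|v\|$.

Call $\Sigma$ *small* if $G_\Sigma(K_\alpha)\le\alpha/(11\sqrt T)$. For $C$ large enough, (5) implies that $\Sigma$ is small if, for some $S\in\mathcal S$, either
$$\Sigma\preceq O(T^9)\frac{L^2}{N^2}I\ \text{ and }\ \Sigma\preceq O(T^9)\frac Sm,\qquad\text{or}\qquad\Sigma\preceq O(T^9)\frac Sn.\tag{6}$$
All implied constants in this section are absolute and do not depend on $C$.

We first show that small noise is harmless on all of $\mathcal C$.

**Lemma 4.2.** *Suppose $AA^\top$ is small, and $\zeta$ is a standard Gaussian vector or a vector of independent uniform signs. Then $\mathbb E\,\Theta(A\zeta)\le2\alpha$.*

*Proof.* For standard Gaussian $\xi$ we have $\mathbb E[\sqrt{\pi/2}\,\xi\mid\operatorname{sign}\xi]=\operatorname{sign}\xi$. By Jensen's inequality, it therefore suffices to treat $v\sim\mathcal N(0,\Sigma)$ with $w:=G_\Sigma(K_\alpha)\le\alpha/(8\sqrt T)$.

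Let $h(v)=\max_{\theta\in K_\alpha}\langle v,\theta-\theta^*\rangle$. For $\theta\in\mathcal C$, put $a=\max\{1,\mathcal E(\theta)/\alpha\}\le n^2$. By convexity, $\theta^*+(\theta-\theta^*)/a\in K_\alpha$. Also $\mathcal E(\theta)\ge(a-1)\alpha$. Hence
$$\Theta(v)\le\alpha+n^2\,(h(v)-\alpha)_+ .$$
For $\theta\in K_\alpha$, we have $w\ge\mathbb E\langle v,\theta-\theta^*\rangle_+=\|\Sigma^{1/2}(\theta-\theta^*)\|/\sqrt{2\pi}$. So $h(v)$ is a $\sqrt{2\pi}\,w$-Lipschitz function of a standard Gaussian vector, with mean $w$. If $w=0$ we are done. Otherwise, since $\alpha-w\ge7\sqrt T\,w$, Gaussian concentration gives
$$\mathbb E(h(v)-\alpha)_+\le\int_{7\sqrt Tw}^\infty e^{-u^2/(4\pi w^2)}\,du\le\alpha e^{-3T}\le\frac\alpha{n^2}.\qquad∎$$

Next we control the error of the mean estimate.

**Lemma 4.3.** *For a fixed rule $g$, the error $e=\textsf{Mean}(g)-\mu_g$ satisfies $\mathbb Ee=0$ and $\mathbb E\,\Theta(-e/\eta)\le3\alpha$.*

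*Proof.* Write $e=e_1+e_2+e_3$, where
$$e_1=(I-P)(\mu_{\sf pub}-\mu_g),\qquad e_2=P(\mu_{\sf priv}-\mu_g),\qquad e_3=P\xi .$$
Each term has mean zero given $M$. By convexity, it suffices to show $\mathbb E\,\Theta(-3e_i/\eta)\le3\alpha$ for each $i$.

*The term $e_3$.* Given $M$, it is Gaussian with covariance $\sigma^2P^2$. This is at most $144T^2(L/N)^2I$. It is also at most $\sigma^2M/\rho\preceq S/m$, where $S=M/m_0\in\mathcal S$. After scaling by $(3/\eta)^2$, condition (6) holds and Lemma 4.2 applies.

*A matrix comparison.* Let $M'$ be an independent copy of $M$, and put $Q=M+M'+\rho I$. Randomly swapping the $i$th records of the two batches preserves both their joint law and $Q$. Conditionally on the unordered pairs,
$$Q^{-1/2}(M'-M)Q^{-1/2}=\sum_is_iY_i,\qquad Y_i=a_i'a_i'^\top-a_ia_i^\top,$$
where $a_i,a_i'$ are the vectors $Q^{-1/2}g(d)$ of the $i$th pair. These vectors have squared norm at most $L^2/\rho$, and their outer products sum to at most $I$. Thus $\sum_iY_i^2\preceq(2L^2/\rho)I$.

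Apply (3) with $u=1/2$ on their span, which has dimension at most $2m_0$. Except with probability $2m_0e^{-4T}$, we get $M'-M\preceq Q/2$, and so $M'\preceq3(M+\rho I)$. In that case
$$PM'P\preceq3M,\qquad(I-P)M'(I-P)\preceq3\rho I,\qquad(I-P)M'(I-P)\preceq2M'+6M.\tag{7}$$
The last inequality uses $(I-P)M'(I-P)\preceq2M'+2PM'P$.

*The terms $e_1$ and $e_2$.* By symmetrization, we may replace them by
$$\frac2{m_0}(I-P)\sum_is_ig(d_i)\qquad\text{and}\qquad\frac2{n_0}P\sum_is_ig(d_i),$$
summed over the respective batches. Split the private batch into groups of size $m_0$. Except with probability $4n_0e^{-4T}$, (7) holds for the second public batch and for every private group.

On this event, condition on the records. The first vector has covariance at most $12\rho I/m_0^2=O(T^3)(L/N)^2I$. Its covariance is also at most $32S'/m_0=O(T)S'/m$, where $S'=(2M'+6M)/(8m_0)\in\mathcal S$. The second vector has covariance at most $12S/n_0=O(T)S/n$. After scaling by $(3/\eta)^2$, both satisfy (6), so each contributes at most $2\alpha$.

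On the failure event, both vectors have norm at most $2L$. The contribution of this event is at most $60TLD\cdot4n_0e^{-4T}\le\alpha$. ∎

The next lemma says that a small batch nearly dominates any one fixed affine minorant of $B_g$. Its proof uses an offset form of symmetrization, in the spirit of [LRS15].

**Lemma 4.4.** *Fix rules $g$ and $g'$. Let $\hat B$ be the average of $b_g(\cdot;d)$ over $m_1$ independent records from $\tau$. Then*
$$\mathbb E\max_{\mathcal C}\big\{B_g-B_{g'}-\hat B-2\eta B_g-\eta\mathcal E\big\}\le3\eta\alpha .$$

*Proof.* The function $\Delta_d=b_g(\cdot;d)-b_{g'}(\cdot;d)$ is affine, with slope $g'(d)-g(d)$. Write $\mathbb E_\tau$ and $\hat{\mathbb E}$ for population and batch averages, and let
$$Z=\max_{\mathcal C}\big\{\mathbb E_\tau\Delta-\hat{\mathbb E}\Delta-\eta\,\mathbb E_\tau|\Delta|-\eta\,\hat{\mathbb E}|\Delta|-\eta\mathcal E\big\}.$$
We have $\Delta\le b_g$ and $|\Delta|\le2b_g-\Delta$. Therefore, on $\mathcal C$,
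$$(1+\eta)\,\mathbb E_\tau\Delta\le(1-\eta)\hat{\mathbb E}\Delta+2\eta\hat B+2\eta B_g+\eta\mathcal E+Z\le(1+\eta)\hat B+2\eta B_g+\eta\mathcal E+Z .$$
The maximum in the lemma is thus at most $Z/(1+\eta)$. It remains to prove $\mathbb EZ\le3\eta\alpha$.

Take a second independent batch $(d_i')$ and put $f_i=\Delta_{d_i'}-\Delta_{d_i}$. Jensen's inequality, the triangle inequality and the symmetry of $f_i$ give
$$\mathbb EZ\le\mathbb E\max_{\mathcal C}\Big\{\frac1{m_1}\sum_i\big(s_if_i-\eta|f_i|\big)-\eta\mathcal E\Big\}.\tag{8}$$
Condition on both batches, and let the columns of $V$ be the slopes of the $f_i$. Each column is a signed sum of four elements of $\mathcal G$. So it has norm at most $4L$, and $VV^\top\preceq16m_1S$ for some $S\in\mathcal S$.

We use the terms $-\eta|f_i|$ to cancel the high-variance part of $Vs$. Put
$$\rho'=128TL^2/\eta^2,\qquad H=V^\top(VV^\top+\rho'I)^{-1}V .$$
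Since $0\preceq H\preceq I$, we have $\sum_jH_{ij}^2\le H_{ii}\le16L^2/\rho'$. Hoeffding's inequality gives $\Pr[\|Hs\|_\infty>\eta]\le2m_1e^{-4T}$.

Let $z=Hs$ if $\|Hs\|_\infty\le\eta$, and $z=0$ otherwise. Then $-\eta|f_i|\le-z_if_i$, so the maximum in (8) is at most
$$\frac1{m_1}\sum_i(s_i-z_i)f_i(\theta^*)+\eta\,\Theta\Big(\frac{V(s-z)}{\eta m_1}\Big).$$
The first term is odd in $s$, so its mean is zero. When $z=Hs$, the argument of $\Theta$ is $As$, where
$$A=\frac{\rho'}{\eta m_1}(VV^\top+\rho'I)^{-1}V .$$
This matrix satisfies
$$AA^\top\preceq\frac{\rho'}{(\eta m_1)^2}I=O(T^9)\frac{L^2}{m^2}I,\qquad AA^\top\preceq\frac{VV^\top}{(\eta m_1)^2}\preceq O(T^4)\frac Sm .$$
As $N\le m$, condition (6) holds, and Lemma 4.2 bounds the contribution of this case by $2\eta\alpha$. The other case contributes at most $4LD\cdot2m_1e^{-4T}\le\eta\alpha$. ∎

We can now prove the comparison that replaces uniform approximation. For a rule $g$, define
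$$\Omega(\theta)=\mathcal E(\theta)+B_g(\theta)=\langle\mu_g,\theta-\theta^*\rangle+2B_g(\theta)-B_g(\theta^*),$$
where the second equality is (1). On $\mathcal C$ we have $0\le\mathcal E\le\Omega\le3LD$. Let $\tilde\mu=\textsf{Mean}(g)$, let $d_1,\dots,d_{m_0}\sim\tau$ be independent of each other and of $\tilde\mu$, and set
$$\tilde\Omega(\theta)=\langle\tilde\mu,\theta-\theta^*\rangle+\frac2{m_0}\sum_ib_g(\theta;d_i)-B_g(\theta^*).$$
This is the mirror objective (4) up to an additive constant, and $\mathbb E\,\tilde\Omega(\theta)=\Omega(\theta)$ for each fixed $\theta$.

**Lemma 4.5 (Transfer of minima).** *For every fixed rule $g$ and every fixed convex $R:\mathbb R^p\to\mathbb R$,*
$$\mathbb E\min_{\mathcal C}\,(R+\tilde\Omega)\ \ge\ \min_{\mathcal C}\,\big(R+(1-5\eta)\Omega\big)-10\eta\alpha .$$

*Proof.* We exchange the population function for sample functions one block at a time, leaving a geometrically shrinking remainder. This follows the pattern of Gross's golfing scheme [Gro11]. All minima are over $\mathcal C$.

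Split the $m_0$ records into $T$ blocks of size $m_1$. Let $\hat B_j$ be the average of $b_g$ on block $j$, and put $\hat\Omega_j=\Omega+2(\hat B_j-B_g)$. This function is affine plus $2\hat B_j$, so it is convex.

*One exchange.* Fix a convex $R'$ and $\omega>0$, and let $\bar\theta$ minimize $R'+\omega\Omega$. The function $\Omega$ is $2\mathcal L$ plus an affine function. By first-order optimality, we can replace $\mathcal L$ by a suitable tangent at $\bar\theta$ without changing the minimum. That tangent is $\mathcal L-B_{g'}$ for a rule $g'$ anchored at $\bar\theta$. Thus
$$\min(R'+\omega\Omega)=\min\big(R'+\omega(\Omega-2B_{g'})\big).$$
The rule $g'$ does not depend on block $j$. Let $Z'$ be the maximum in Lemma 4.4 for this block. On $\mathcal C$,
$$\Omega-2B_{g'}\le\hat\Omega_j+4\eta B_g+2\eta\mathcal E+2Z'\le\hat\Omega_j+4\eta\Omega+2Z'.$$
Consequently,
$$\min(R'+\omega\Omega)\le\mathbb E\min\big(R'+\omega\hat\Omega_j+4\eta\omega\,\Omega\big)+6\eta\alpha\omega.\tag{9}$$

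*Iteration.* Let $\omega_j=\omega_1(4\eta)^{j-1}$, normalized so that $\sum_{j\le T}\omega_j=1$. Then $1-4\eta\le\omega_1\le1$. Apply (9) successively with $\omega=\omega_j$ and $R'=R+\sum_{i<j}\omega_i\hat\Omega_i$, conditioning on the earlier blocks. The final remainder satisfies $\omega_{T+1}\Omega\le3LD(4\eta)^T\le\eta\alpha$. Hence
$$\min\big(R+(1-4\eta)\Omega\big)\le\mathbb E\min\Big(R+\sum_{j\le T}\omega_j\hat\Omega_j\Big)+7\eta\alpha .$$
The expectation on the right is a concave, symmetric function of the weights. Averaging over their cyclic shifts gives
$$\min\big(R+(1-4\eta)\Omega\big)\le\mathbb E\min\Big(R+\frac1T\sum_{j\le T}\hat\Omega_j\Big)+7\eta\alpha.\tag{10}$$

*The estimated mean.* We have $\tilde\Omega=\frac1T\sum_j\hat\Omega_j+\langle e,\cdot-\theta^*\rangle$, where $e=\tilde\mu-\mu_g$ is independent of the blocks. Condition on $e$ and apply (10) with $R+\langle e,\cdot-\theta^*\rangle$ in place of $R$. Since $\Omega\ge\mathcal E$,
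$$\langle e,\theta-\theta^*\rangle+\eta\,\Omega(\theta)\ge-\eta\,\Theta(-e/\eta)\quad\text{on }\mathcal C.$$
Lemma 4.3 bounds the resulting additional loss by $3\eta\alpha$ in expectation. ∎

**Proof of Theorem 4.1.**

*Phase 1.* Let $\Gamma_t=B_{g_t}(\theta^*)$. Condition on the history before round $t$. For the analysis, draw an independent $d_{m_0}\sim\tau$, so that $d_1,\dots,d_{m_0}$ are i.i.d. Let $\hat\theta$ and $(g_i')$ be the minimizer and certificate of (4). The certificate inequality gives
$$\tilde\Omega(\theta^*)-\tilde\Omega(\hat\theta)\ge\frac2{m_0}\sum_i\Big(\ell(\theta^*;d_i)-\ell(\hat\theta;d_i)-\langle g_i',\theta^*-\hat\theta\rangle\Big).$$
The summands are exchangeable, and the last one equals $b_{g_{t+1}}(\theta^*;d_{m_0})$. So the right side has expectation $2\,\mathbb E\Gamma_{t+1}$.

On the left, $\mathbb E\,\tilde\Omega(\theta^*)=\Gamma_t$. Lemma 4.5 with $R=0$ gives $\mathbb E\,\tilde\Omega(\hat\theta)\ge-10\eta\alpha$. Therefore $\mathbb E\Gamma_{t+1}\le\Gamma_t/2+5\eta\alpha$. Since $\Gamma_1\le2LD$,
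$$\mathbb E\Gamma_{T+1}\le2^{1-T}LD+10\eta\alpha\le\alpha/2 .$$

*Phase 2.* Let $\Omega$ correspond to $g=g_{T+1}$, and put $v_t=\min_{\mathcal C}(R_t+\Omega)$. Evaluating at $\theta^*$ gives $\mathbb Ev_1\le\lambda_1D^2/2+\mathbb E\Gamma_{T+1}\le\alpha$.

Condition on the history before round $t$, and let $\bar\theta$ attain $v_t$. The function $R_t$ is $\lambda_t$-strongly convex, so
$$v_{t+1}-v_t\le\frac{\lambda_t}2\|\bar\theta-\theta_t\|^2\le(R_t+\tilde\Omega)(\bar\theta)-\min_{\mathcal C}(R_t+\tilde\Omega).$$
The first term on the right has expectation $v_t$. Since $R_t\ge0$, Lemma 4.5 shows that the minimum has expectation at least $(1-5\eta)v_t-10\eta\alpha$. Hence
$$\mathbb Ev_{t+1}\le\Big(1+\frac1{2T}\Big)\mathbb Ev_t+\frac\alpha T,\qquad\text{and so}\qquad\mathbb Ev_{T+1}\le2\sqrt e\,\alpha .$$
Finally, $\mathcal E$ is $L$-Lipschitz and $\lambda_T\ge Ln^2/D$. Thus
$$v_{T+1}\ge\min_{\theta\in\mathcal C}\Big(\mathcal E(\theta)+\frac{\lambda_T}2\|\theta-\theta_T\|^2\Big)\ge\mathcal E(\theta_T)-\frac{L^2}{2\lambda_T}\ge\mathcal E(\theta_T)-\frac\alpha2 .$$
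The theorem follows because $2\sqrt e+1/2<4$. ∎

## 5 Case Studies

The following bounds hold simultaneously for Algorithm 1, in the setting of Section 1.1 with $m\ge6T^2$. None of the structure they assume is given to the algorithm.

**Corollary 5.1 (Quadratic growth).** *Suppose $\mathcal E(\theta)\ge\frac12(\theta-\theta^*)^\top\bar H(\theta-\theta^*)$ on $\mathcal C$, where $\bar H$ has eigenvalues $0<h_1\le\dots\le h_p$. With $k=\min\{p,\lceil N^2/m\rceil\}$,*
$$\mathbb E\,\mathcal E(\theta_T)=\widetilde O\Big(\frac{L^2}{N^2}\sum_{i\le k}\frac1{h_i}+\frac{L^2}{h_1n}\Big).$$

*Proof.* The set $K_\alpha$ lies in an ellipsoid, which gives $G_\Sigma(K_\alpha)^2\le2\alpha\operatorname{tr}(\bar H^{-1}\Sigma)$. The trace is at most $(L/N)^2\sum_{i\le k}1/h_i$ for the matrices in $w_{\sf priv}$. It is at most $L^2/(h_1n)$ for those in $w_{\sf stat}$. Now solve (5) for $\alpha$. Growth and Lipschitzness imply $D\le4L/h_1$, so the requirement $\alpha\ge LD/n^2$ is absorbed. ∎

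This covers the regression setting of [AGM+22] with $L=O(1)$, after extending the square loss linearly beyond the residuals attained on $\mathcal C$. Their privacy term is $\chi\log(1/\delta)/(\varepsilon n)^2$, where
$$\chi=\max\{1/h_1,\ h_pm\}\sum_i\min\Big\{1,\frac{\log(1/\delta)}{h_i^2m}\Big\}\ \gtrsim\ \sum_{i\le p}\frac1{h_i}.$$
For $m\ge\varepsilon n$, Corollary 5.1 replaces $\chi$ by the first $k$ terms of the last sum, up to logarithms.

**Corollary 5.2 (Few flat directions).** *Suppose $\mathcal E(\theta)\ge\gamma\operatorname{dist}(\theta,V)$ on $\mathcal C$, where $V$ is an affine subspace of dimension $j$ and $\gamma\ge2CT^5L/\sqrt m$, with $C$ as in (5). Then*
$$\mathbb E\,\mathcal E(\theta_T)=\widetilde O\Big(LD\Big(\frac{\sqrt j}N+\frac1{\sqrt n}\Big)\Big).$$

*Proof.* The set $K_\alpha$ lies within distance $\alpha/\gamma$ of a $j$-dimensional ball of radius $D$. So $w_{\sf priv}(K_\alpha)\le LD\sqrt j/N+\alpha L/(\gamma\sqrt m)$. The second term contributes at most $\alpha/2$ to the right side of (5). Bound $w_{\sf stat}$ by (2). ∎

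**Corollary 5.3 (Nearly low-rank gradients).** *Suppose every element of $\mathcal G$ is within distance $L'$ of a linear subspace of dimension $j$. Then*
$$\mathbb E\,\mathcal E(\theta_T)=\widetilde O\Big(D\Big(\frac{L\sqrt j}N+\frac{L'}{\sqrt m}+\frac L{\sqrt n}\Big)\Big).$$

*Proof.* For each matrix in $w_{\sf priv}$, split the trace between the subspace and its complement. This gives $\operatorname{tr}\Sigma\le jL^2/N^2+L'^2/m$. Now use $G_\Sigma(K_\alpha)\le D\sqrt{\operatorname{tr}\Sigma}$ and (2). ∎

## 6 Lower Bounds

**Optimality on Every Convex Set:** Our first bound shows that $W_k$ is the right measure for every shape. On the Euclidean ball it recovers the lower bound of [UMB+24] up to logarithms.

**Theorem 6.1.** *Let $\delta\le\varepsilon/(2n)$. For every compact convex $\mathcal C$ there is a convex $L$-Lipschitz loss such that every $(\varepsilon,\delta)$-DP algorithm has, for some $\tau$, expected excess risk at least*
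$$\frac c{\log^5(2n)}\cdot\frac L{\varepsilon n}\,W_{(\varepsilon n)^2/m}(\mathcal C)+\frac{cLD}{\sqrt n}.$$

By (2), Theorem 4.1 matches this up to powers of $\log(n/\delta)$ when $m\ge\max\{\varepsilon n,6T^2\}$. It does so with the unknown set $K_\alpha$ in place of $\mathcal C$.

We use the Milman–Pisier theorem [MP87], in the form stated in [Mil15]. Write $\operatorname{vrad}(Q)$ for the radius of the ball with the same dimension and volume as $Q$. For a symmetric convex body $K\subset\mathbb R^k$,
$$G(K)\le C\sum_{j\le k}\frac{\log(1+j)}{\sqrt j}\max_{\dim E=j}\operatorname{vrad}(P_EK),\tag{11}$$
where $P_E$ is orthogonal projection. We also use the following facts for compact convex $Q\subset\mathbb R^j$ [AGM15].

- Rogers–Shephard: $\operatorname{vrad}(Q-Q)\le4\operatorname{vrad}(Q)$.
- Urysohn: $G(Q)\ge c\sqrt j\operatorname{vrad}(Q)$.
- Sudakov: $Q$ is covered by at most $e^j$ balls of radius $CG(Q)/\sqrt j$.

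*Proof.* Put $N'=\max\{\varepsilon n,\sqrt m\}$ and $k=\lceil N'^2/m\rceil$. Then $k\le2N'^2/m\le2n^2$. Let $G_*=\max_{\dim E\le k}G(P_E\mathcal C)$.

*Reduction to a subspace.* Let $\Sigma\preceq(L/\varepsilon n)^2I$ have trace at most $L^2/m$, so that $\|\Sigma\|\le(L/N')^2$. Let $\Xi$ be a standard Gaussian $p\times k$ matrix and $\zeta\sim\mathcal N(0,I_k)$. The vector $\Xi\zeta$ has the law of $\|\zeta\|$ times an independent standard Gaussian vector. Given $\Xi$, the vector $\Sigma^{1/2}\Xi\zeta$ is Gaussian of rank at most $k$. Hence
$$\mathbb E\|\zeta\|\cdot G_\Sigma(\mathcal C)\le G_*\,\mathbb E\|\Sigma^{1/2}\Xi\|\le G_*\big(\sqrt{\operatorname{tr}\Sigma}+\sqrt{k\|\Sigma\|}\big),$$
where the last step is Chevet's inequality [AGM15]. Thus $G_\Sigma(\mathcal C)\le CLG_*/N'$. For the first term of the theorem, it suffices to prove a lower bound of $cLG_*/(N'\log^5(2k))$.

*A round piece.* Apply (11) to the difference body of a projection attaining $G_*$, within its span. Together with Rogers–Shephard, this gives a subspace $E$ of dimension $j\le k$ with $\sqrt j\operatorname{vrad}(P_E\mathcal C)\ge cG_*/\log^2(2k)$.

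Cover $P_E\mathcal C$ by at most $e^j$ balls of radius $r=CG_*/\sqrt j$. Let $Q$ be the intersection of largest volume, and $x_0$ the center of its ball. By Urysohn,
$$G(Q)\ge cG_*/\log^2(2k).$$

*The hard problem.* We use the Beta prior of [SU17]. Identify $E$ with $\mathbb R^j$. Draw independent $\nu_1,\dots,\nu_j$ with $(1+\nu_l)/2\sim\mathrm{Beta}(\beta,\beta)$, where $\beta\ge1$ is chosen below. Given $\nu$, a record $d\in\{\pm1\}^j$ has independent coordinates and mean $\nu$. Let
$$\ell(\theta;d)=\frac L2\operatorname{dist}(P_E\theta,Q)-\frac L{2\sqrt j}\langle d,P_E\theta-x_0\rangle .$$
For an output $\hat\theta$, let $x_0+X$ be the point of $Q$ nearest to $P_E\hat\theta$. Then $\|X\|\le r$. Since $\|\nu\|\le\sqrt j$,
$$\mathcal E(\hat\theta)\ge\frac L{2\sqrt j}\Big(\max_{x\in Q}\langle\nu,x-x_0\rangle-\langle\nu,X\rangle\Big).\tag{12}$$

The coordinates of $\nu$ are symmetric, with $\mathbb E\nu_l^2=1/(2\beta+1)$ and $\mathbb E\nu_l^4\le3(\mathbb E\nu_l^2)^2$. So $\mathbb E|\nu_l|\ge1/(3\sqrt\beta)$. In $\mathbb R^j$, Gaussian width exceeds Rademacher width by a factor of at most $C\sqrt{\log(2j)}$. With $\Lambda=\log^{5/2}(2k)$, Jensen's inequality therefore gives
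$$\mathbb E\max_{x\in Q}\langle\nu,x-x_0\rangle\ge\frac{cG_*}{\Lambda\sqrt\beta}.\tag{13}$$

*Fingerprinting.* The posterior mean of $\nu$ given all records is $\sum_id_i/(m+n+2\beta)$. Therefore
$$2\beta\,\mathbb E\langle\nu,X\rangle=\sum_i\mathbb E\langle d_i-\nu,X\rangle .$$
The public records contribute at most $r\sqrt{mj}$, by Cauchy–Schwarz.

For a private record, let $X'$ be computed after resampling $d_i$. Then $\langle d_i-\nu,X'\rangle$ has mean zero and absolute mean at most $r$. Both it and $\langle d_i-\nu,X\rangle$ are bounded by $2r\sqrt j$ in absolute value. Applying DP to the positive and negative parts gives
$$\mathbb E\langle d_i-\nu,X\rangle\le r\sinh\varepsilon+4\delta r\sqrt j\le5\varepsilon r .$$
Hence $2\beta\,\mathbb E\langle\nu,X\rangle\le7N'r$.

Choose $\sqrt\beta=C'\Lambda N'/\sqrt j$ with $C'$ a large constant. Then $\beta\ge1$, and $\mathbb E\langle\nu,X\rangle$ is at most half the right side of (13). By (12), the risk averaged over $\nu$ is at least $cLG_*/(\Lambda^2N')$, as required.

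For the second term, repeat the argument with all $m+n$ records public, $N'=\sqrt{m+n}$ and $k=1$. Now $G_*=D/\sqrt{2\pi}$, which gives $cLD/\sqrt n$. Use whichever of the two losses gives the larger bound. ∎

**The Public Sample Cannot Be Smaller:** Our upper bound caps the effective sample size $N$ at $m$. The next result shows that a dimension-free guarantee must do so, even in the setting of Corollary 5.2.

**Theorem 6.2.** *Let $1\le j\le m\le n$ and $\delta\le1/(2n)$. Let $\mathcal C$ be the unit ball of $\mathbb R^p$, with $p$ sufficiently large in terms of $n$. There is a convex $L$-Lipschitz loss with the following property. For every $(\varepsilon,\delta)$-DP algorithm there are a distribution $\tau$ and a $j$-dimensional subspace $V$ such that $\mathcal E(\theta)\ge\frac L4\operatorname{dist}(\theta,V)$ on $\mathcal C$, and the expected excess risk is at least $L\sqrt j/(600m)$.*

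*Proof.* Let $o_1,\dots,o_p$ be a uniformly random orthonormal basis, and let $V=\operatorname{span}(o_1,\dots,o_j)$. A record is a pair $(\Pi,y)$ with independent components.

- $\Pi$ projects onto the span of a uniformly random subset of $\{o_{j+1},\dots,o_p\}$.
- For each $l\le j$, the record has *type* $l$ with probability $1/(16m)$. In that case $y=(o_l+\zeta)/2$, where $\zeta$ is a uniform unit vector. With the remaining probability, $y=0$.

Set $\ell(\theta;(\Pi,y))=\frac L2(\|\Pi\theta\|-\langle y,\theta\rangle)$. Then
$$\mathcal L(\theta)=\frac L2\,\mathbb E\|\Pi\theta\|-\frac L{64m}\sum_{l\le j}\langle o_l,\theta\rangle,\qquad\min_{\mathcal C}\mathcal L=-\frac{L\sqrt j}{64m}.$$
Pairing each subset with its complement shows $\mathbb E\|\Pi\theta\|\ge\frac12\operatorname{dist}(\theta,V)$, which gives the growth condition.

Take any sequence of DP algorithms with outputs $\hat\theta$, and let $p\to\infty$ with $j,m,n$ fixed. Condition on the types. Fix a type $l$ absent from the public sample, and let $I$ index the $q\ge0$ private records of this type.

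Let $U$ consist of the vectors annihilated by all $m+n$ sampled projections and orthogonal to $o_{l'}$ for every $l'\le j$ with $l'\ne l$. Then $o_l\in U$, and $\dim U/p\to\kappa:=2^{-(m+n)}$ in probability. Put $Y=\operatorname{span}\{P_Uy_i:i\in I\}$ and $u=o_l-P_Yo_l$. We make three observations.

1. Condition on the sampled projections, the other $o_{l'}$ with $l'\le j$, and the records outside $I$. The joint law of $o_l$ and $(y_i)_{i\in I}$ is invariant under orthogonal maps of $U$. Given these $y_i$ as well, $u$ is rotation invariant in $U\cap Y^\perp$, whose dimension tends to infinity. So $\langle\hat\theta,u\rangle\to0$ in probability.

2. For $i\in I$, resampling $\zeta_i$ changes one private record and leaves $U$ unchanged. The new output and $U$ are jointly independent of the original $\zeta_i$. Chebyshev's inequality and DP give
$$\Pr\big[|\langle\hat\theta,P_U\zeta_i\rangle|>p^{-1/4}\big]\le e^\varepsilon p^{-1/2}+\delta .$$

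3. The Gram matrix of the vectors $o_l+P_U\zeta_i$ tends to $\mathbf 1\mathbf 1^\top+\kappa I_q$, and their inner products with $o_l$ tend to $1$. Hence, in probability,
$$\Big\|(q+\kappa)u-\kappa o_l+\sum_{i\in I}P_U\zeta_i\Big\|\to0 .$$

Combine these observations and take a union bound over the private records. With probability at least $1-n\delta-o(1)\ge1/2-o(1)$, we have $\langle\hat\theta,o_l\rangle=o(1)$ for every type absent from the public sample.

The expected number of types in the public sample is at most $j/16$. So at most $j/4$ types appear there, with probability at least $3/4$. With probability at least $1/4-o(1)$ both events hold, and then $\sum_{l\le j}\langle\hat\theta,o_l\rangle\le\sqrt j/2+o(1)$. The expected excess risk is therefore at least $L\sqrt j/(512m)-o(1)$.

The sequence of algorithms was arbitrary, so this bound holds uniformly over algorithms. Averaging over the basis yields a fixed distribution $\tau$ with the claimed risk. ∎
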